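\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\cB}{{\cal B}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cE}{{\cal E}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Approximating the covariance ellipsoid with few slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centred random vector in $\R^d$ that satisfies an $L_q-L_2$ norm equivalence for some $q>2$. We study how its covariance ellipsoid can be recovered from a sample, up to a factor $1+\eta$, by a zig-zag body: the set of points that lie in at least a prescribed number of $n$ given slabs. For $q\ge3$, Mendelson achieved this with $O(d\eta^{-4})$ sample points and $O(d\eta^{-2})$ slabs.

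We show that $O(d\eta^{-\max\{2,q/(q-2)\}})$ sample points and $O(d\eta^{-3/2}\log^{3/2}(1/\eta))$ slabs suffice. The sample size is optimal. We then prove that the exponent $3/2$ is optimal as well: in high dimension, every zig-zag body that approximates an ellipsoid has at least $cd\eta^{-3/2}\log^{-3/2}(1/\eta)$ slabs.
\end{abstract}

\section{Introduction}

The second moments of a centred random vector $X$ in $\R^d$ are encoded in its covariance ellipsoid
$$
\cB=\{v\in\R^d:\E\inr{X,v}^2\le1\}.
$$
Given independent copies $X_1,\dots,X_N$ of $X$, one would like to find a set that is close to $\cB$ and has a short description. There are two costs, the size of the sample and the size of the description, and this note concerns both. We assume that the covariance is invertible and that, for some $q>2$ and $L\ge1$,
\begin{equation}\label{eq:equiv}
\|\inr{X,v}\|_{L_q}\le L\|\inr{X,v}\|_{L_2}\qquad\text{for every }v\in\R^d.
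\end{equation}

\begin{Definition}
A \emph{zig-zag body with $n$ slabs} is a set
\begin{equation}\label{eq:zigzag}
\cK=\{v\in\R^d:|\inr{z_j,v}|\le1\text{ for at least }n-k\text{ indices }j\},
\end{equation}
where $z_1,\dots,z_n\in\R^d$ need not be distinct and $0\le k<n$. A set $\cK$ is an \emph{$\eta$-approximation} of a centred ellipsoid $\cE$ if $\cE\subset\cK\subset(1+\eta)\cE$.
\end{Definition}

Zig-zag bodies are star-shaped around $0$, and their class is preserved by invertible linear maps. Membership in \eqref{eq:zigzag} is decided by a neural network with $2n$ threshold units followed by one more threshold.

Cheang and Barron \cite{CB} approximated the Euclidean ball by threshold networks with $O(d^2/\eta^2)$ units. Artstein-Avidan, Friedland and Milman \cite{AFM}, to whom the name zig-zag is due, showed that $O(d\eta^{-2}\log(1/\eta))$ random slabs suffice. Mendelson extended their result to an unknown covariance ellipsoid.

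\begin{Theorem}[\cite{Men}]\label{thm:men}
Assume \eqref{eq:equiv} with $q\ge3$, and let $0<\eta<1/10$. From a sample of size $N=c(L)d\eta^{-4}\log(2/\eta)$ one can construct a zig-zag body with $Cd\eta^{-2}\log(2/\eta)$ slabs that is an $\eta$-approximation of $\cB$ with probability at least $1-2e^{-cd}$.
\end{Theorem}

The same article sketches a VC argument that removes both logarithms, and covers $2<q<3$ with an unspecified power of $1/\eta$ in the sample size. To our knowledge, $d/\eta^2$ has remained the best bound linear in $d$ on the number of slabs, even for the Euclidean ball.

More is known about the sample size when the approximating set need not be a zig-zag body. For $q=4$, a sample of size $O(d\eta^{-2}\log(2/\eta))$ suffices if one uses trimmed sums \cite{MenLp} or, when $\eta\ge d^{-1/2}$, unions of intersections of ellipsoids \cite{Men}. Abdalla and Zhivotovskiy \cite{AZ} and Oliveira and Rico \cite{OR} estimate the covariance in operator norm at the gaussian rate, without logarithms, when $q\ge4$; see also Catoni and Giulini \cite{CG}. For uniform mean estimation under weaker moment conditions, see \cite{ORe}.

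Our main result improves both exponents in Theorem \ref{thm:men}. Set
$$
\gamma=\max\Big\{2,\frac{q}{q-2}\Big\}.
$$

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:equiv} with $q>2$. Let $0<\eta<1/10$, $u\ge1$ and
$$
N\ge c(q,L)(d+u)\eta^{-\gamma}.
$$
There is a randomized procedure that receives $X_1,\dots,X_N$ and $\eta,q,L$, and returns a zig-zag body $\cK$ with at most
$$
Cd\,\eta^{-3/2}\log^{3/2}(1/\eta)
$$
slabs, such that $\cB\subset\cK\subset(1+\eta)\cB$ with probability at least $1-4e^{-u}$. Here $C$ is an absolute constant.
\end{Theorem}

Thus the sample size drops from $d\eta^{-4}$ to $d\eta^{-3}$ when $q=3$, and to $d\eta^{-2}$ when $q\ge4$. No procedure can do better, whatever the shape of its output (Proposition \ref{prop:sample}). The statistical part of the proof uses established techniques. The main new point is the exponent $3/2$, together with the fact that it cannot be lowered, even if the ellipsoid is known and the slabs are chosen freely.

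\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for every $0<\eta<1/10$ and $d\ge d_0(\eta)$, any zig-zag body that is an $\eta$-approximation of an ellipsoid in $\R^d$ has at least
$$
cd\,\eta^{-3/2}\log^{-3/2}(1/\eta)
$$
slabs.
\end{Theorem}

\begin{Remark}
The two bounds differ by a factor $\log^3(1/\eta)$, and we do not determine the correct power of the logarithm. Some restriction on $d$ is needed in Theorem \ref{thm:lower}, since the $O(d^2/\eta)$ slabs $\{v_i^2\le l\eta/d\}$, $i\le d$, $1\le l\le2d/\eta$, yield an $O(\eta)$-approximation of the ball. The lower bound concerns the class \eqref{eq:zigzag} used in \cite{AFM,Men}, and not networks with arbitrary real weights.
\end{Remark}

The procedure in Theorem \ref{thm:main} involves a search over ellipsoids, and we do not claim that it is computationally efficient. If $d/\eta^2$ slabs are acceptable, the optimal sample size is attained by a construction as explicit as the one in \cite{Men}. Take $B=\lfloor N/m\rfloor$ disjoint blocks $I_1,\dots,I_B\subset\{1,\dots,N\}$ of cardinality $m$. Conditionally on the sample, let $Z_1,\dots,Z_n$ be independent copies of
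$$
Z=\frac1{\sqrt m}\sum_{i\in I_b}g_iX_i,
$$
where $b$ is uniform in $\{1,\dots,B\}$ and the $g_i$ are independent standard gaussians. Let $\alpha$ be the median of $|g_1|$.

\begin{Theorem}\label{thm:explicit}
There is an absolute constant $c_0$ with the following property. Assume \eqref{eq:equiv} with $2<q\le4$, let $0<\eta<1/10$ and $u\ge1$, and suppose that
$$
m=\big\lceil(c_0L^q/\eta)^{2/(q-2)}\big\rceil,\qquad B\ge c_0(d+u)/\eta,\qquad n\ge c_0(d+u)/\eta^2.
$$
Then with probability at least $1-4e^{-u}$, the set
$$
\cK_0=\{v:|\inr{Z_j,v}|\le(1+\eta/2)\alpha\text{ for at least }n/2\text{ indices }j\}
$$
is an $\eta$-approximation of $\cB$. In particular, $N\ge c(q,L)(d+u)\eta^{-\gamma}$ suffices.
\end{Theorem}

If $q>4$ one applies this with $q=4$.

Below, $c,C$ are positive absolute constants that may differ at each occurrence, and $a\sim b$ means $ca\le b\le Ca$. We write $g$ for a standard gaussian variable, $\varphi$ for its density and $G$ for a standard gaussian vector in $\R^d$. Section \ref{sec:method} explains the origin of the exponents, and Section \ref{sec:proofs} contains the proofs.

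\section{Bundles of parallel slabs}\label{sec:method}

This section is an informal guide, and the proofs do not rely on it.

In \cite{Men}, each block of the sample is averaged into a single vector. The block must have length $\eta^{-2}$ for the Berry--Esseen theorem to make that vector's marginals gaussian up to an error $\eta$. With gaussian weights the marginals are exactly gaussian given the block, and only their variance is random. That variance is unbiased, so its error matters only at second order. Hence the blocks may be shorter, and each may be used many times. Averaging a smooth bounded function of block means is the idea behind Minsker's estimators \cite{Min}.

Independent slabs produce fluctuations of order $\sqrt{d/n}$, which lead to $n\sim d/\eta^2$. We use instead $M$ directions, each carrying a \emph{bundle} of $K$ parallel slabs. Their widths are arranged so that the number of slabs missed by $v$ is a rounded and truncated multiple of the square of the corresponding coordinate. Up to logarithms, there are two errors.
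\begin{description}
\item{$(a)$} \emph{Truncation costs $d/M$.} This is the share of the sum of squares that can be carried by unusually large coordinates.
\item{$(b)$} \emph{Rounding costs $K^{-1}\sqrt{d/M}$}, provided that the bundles are shifted independently. Such shifts are known in quantization as dithering; see, e.g., \cite{Jac}.
\end{description}
The sum of squares itself deviates from its mean by $\sqrt{d/M}$, but this costs nothing: it is a quadratic form, and all ellipsoids are linearly equivalent. One may therefore take $M\sim d/\eta$ and $K\sim\eta^{-1/2}$.

The lower bound shows that both errors are present in an arbitrary configuration of slabs. We count the slabs missed by two random points that lie close to the boundary of the ellipsoid.
\begin{description}
\item{$(a')$} The first point is built from rare, very long jumps along the normals of the slabs. It shows that a typical normal is noticeably correlated with only about $\eta n/d$ others.
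\item{$(b')$} The second is a gaussian point that is pushed across the nearby faces, by a relative distance of at most $\sqrt\eta$. It misses too many slabs unless $\eta n/d$ is at least about $\eta^{-1/2}$.
\end{description}

\section{Proofs}\label{sec:proofs}

We use Hoeffding's inequality, gaussian concentration, the gaussian Poincar\'e inequality and Fano's inequality without further comment (see \cite{BLM}). We also need the following known facts.
\begin{description}
\item{(F1)} If $\xi_i$ are independent and centred and $1\le p\le2$, then $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ \cite{vBE}.
\item{(F2)} A polynomial $W$ of degree at most two in gaussian variables satisfies $\|W\|_{L_4}\le3\|W\|_{L_2}$ \cite{Jan}.
\item{(F3)} For $n$ i.i.d.\ points in $\R^d$, with probability at least $1-e^{-u}$, the empirical and true measures of every slab differ by at most $C\sqrt{(d+u)/n}$. This is the VC inequality \cite{BLM}, used in the same way in \cite{Men}.
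\item{(F4)} If $M\ge d$, the least singular value of an $M\times d$ standard gaussian matrix is at least $\sqrt M-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}.
\item{(F5)} Centred, jointly gaussian variables satisfy $\Pr(|\xi_j|\le t_j\ \forall j)\ge\prod_j\Pr(|\xi_j|\le t_j)$ \cite{Sid}.
\item{(F6)} Let $W=f(G)$, where $f\in C^2$, $\|\nabla f\|_2\le\kappa_1$ and $\|\nabla^2f\|_{2\to2}\le\kappa_2$. The total variation distance between $W$ and a gaussian with the same mean and variance is at most $2\sqrt5\kappa_1\kappa_2/\operatorname{Var}W$ \cite[Theorem 2.2]{Cha}.
\end{description}
Notation introduced in a subsection is local to it.

\subsection{Approximation by random slabs}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
The construction commutes with linear maps, so we may assume that $X$ is isotropic. Put
$$
p=\frac q2,\qquad T_b=\frac1m\sum_{i\in I_b}X_i\otimes X_i,\qquad h(x)=\min\{1,x^2\},\qquad\Delta=L^qm^{1-p}+\frac{d+u}B\le\frac{2\eta}{c_0}.
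$$
For $v\in S^{d-1}$ let $x_b(v)=\inr{T_bv,v}-1$. We first show that with probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:blocks}
\Big|\frac1B\sum_b\sin x_b(v)\Big|+\frac1B\sum_bh(x_b(v))\le C\Delta\qquad\text{for every }v\in S^{d-1}.
\end{equation}
The argument is the variational method of \cite{CG,AZ}, applied to blocks.

For $\theta,\theta'\in\R^d$ set $W_b=\inr{(T_b-Id)\theta,\theta'}$. This is an average of $m$ independent centred variables of $L_p$ norm at most $2L^2\|\theta\|_2\|\theta'\|_2$. If $\chi$ is one of $\sin$, $-\sin$ and $h$, then $e^{\chi(x)}\le1+\chi'(0)x+C|x|^p$. Hence, by (F1),
$$
\lambda(\theta,\theta'):=\log\E_Xe^{\chi(W_b)}\le CL^qm^{1-p}\|\theta\|_2^p\|\theta'\|_2^p.
$$
Let $\E_v$ denote expectation over independent $\theta,\theta'$ with law $N(v,Id/d)$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$,
$$
\E_0\exp\Big(\sum_b\chi(W_b)-B\lambda\Big)\le e^u.
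$$
For $v\in S^{d-1}$, the relative entropy of the law of $(\theta,\theta')$ with respect to its law for $v=0$ equals $d$. Thus $\E_v\Psi\le d+\log\E_0e^\Psi$ for every integrable $\Psi$. Since $\E_v\|\theta\|_2^2=2$, we obtain
$$
\frac1B\sum_b\E_v\chi(W_b)\le C\Delta\qquad\text{for every }v\in S^{d-1}.
$$
Now $x_b(v)=\E_vW_b$, and therefore
$$
|\sin x_b(v)-\E_v\sin W_b|+h(x_b(v))\le3\min\{1,\E_vW_b^2\}\le C\,\E_vh(W_b).
$$
The first inequality follows from Taylor's formula and Jensen's inequality, and the second from (F2) and the Paley--Zygmund inequality. The three choices of $\chi$ give \eqref{eq:blocks}.

Let $f(s)=\Pr(\sqrt s|g|\le\alpha)$. This function is bounded and smooth on $(0,\infty)$, with $f(1)=1/2$ and $f'<0$. For $1/2\le r\le2$ and $x\ge-1$,
$$
|f(r(1+x))-f(r)-rf'(r)\sin x|\le Ch(x).
$$
Given the sample, the probability that $\sqrt r|\inr{Z,v}|\le\alpha$ is $B^{-1}\sum_bf(r(1+x_b(v)))$. By \eqref{eq:blocks} and (F3), with probability at least $1-4e^{-u}$, for all such $r$ and $v$,
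$$
\Big|\frac1n|\{j:\sqrt r|\inr{Z_j,v}|\le\alpha\}|-f(r)\Big|\le C\Delta+C\sqrt{\frac{d+u}n}\le\frac{C\eta}{\sqrt{c_0}}.
$$
If $\sqrt r=1/(1+\eta/2)$ then $f(r)\ge1/2+c\eta$, and if $\sqrt r=(1+\eta)/(1+\eta/2)$ then $f(r)\le1/2-c\eta$. So for large $c_0$, the star-shaped set $\cK_0$ contains $S^{d-1}$ and is disjoint from $(1+\eta)S^{d-1}$.
\end{proof}

\subsection{Approximation by bundles}

\begin{Theorem}\label{thm:bundles}
For $0<\eta<1/10$, every centred ellipsoid in $\R^d$ has an $\eta$-approximation that is a zig-zag body with at most $Cd\eta^{-3/2}\log^{3/2}(1/\eta)$ slabs.
\end{Theorem}

\begin{proof}
By linear invariance, it is enough to find a $C\eta$-approximation of a single ellipsoid, for $\eta$ below a small absolute constant. Let $\ell=\log(1/\eta)$ and $M=\lceil d/\eta\rceil$. Let $\Gamma$ be an $M\times d$ standard gaussian matrix with rows $G_i$, and put $\|v\|_\Gamma=\|\Gamma v\|_2/\sqrt M$. We approximate the unit ball of $\|\cdot\|_\Gamma$.

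\emph{Truncation.} Choose $\lambda\sim\sqrt\ell$ such that $\E(8|g|-\lambda)_+^2\le\eta$, and set
$$
\Psi(v)=\Big(\sum_{i=1}^M(|\inr{G_i,v}|-\lambda)_+^2\Big)^{1/2}.
$$
For $v\in S^{d-1}$, $\Psi(8v)$ is an $8$-Lipschitz function of $\Gamma$ with mean at most $\sqrt{\eta M}\le\sqrt{2d}$. Take a $1/2$-net $V$ of $S^{d-1}$ with $|V|\le5^d$. With probability at least $3/4$ we have $\max_{v\in V}\Psi(8v)\le C\sqrt d$. The function $\Psi$ is convex and $4B_2^d\subset\operatorname{conv}(8V)$, so in that case $\Psi\le C\sqrt d$ on $4B_2^d$. By (F4), with probability at least $3/4$ we also have $\|v\|_2\le2\|v\|_\Gamma$ for all $v$.

Fix $\Gamma$ with both properties. Since $(y^2-4\lambda^2)_+\le4(|y|-\lambda)_+^2$,
\begin{equation}\label{eq:trunc}
\frac1M\sum_{i=1}^M\big(\inr{G_i,v}^2-4\lambda^2\big)_+\le\frac{Cd}M\le C\eta\qquad\text{whenever }\|v\|_\Gamma\le2.
\end{equation}

\emph{Rounding.} Put $Q=\lceil(\eta\ell)^{-1/2}\rceil$ and $K=\lceil4\lambda^2/(\eta Q)\rceil\le C\eta^{-1/2}\ell^{3/2}$. Consider the slabs
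$$
H_{i,l}=\{v:\inr{G_i,v}^2\le\eta l\},\qquad1\le i\le M,\quad1\le l\le KQ,
$$
and let $A_i(v)=|\{l:v\notin H_{i,l}\}|$. Then
$$
\min\{\inr{G_i,v}^2,4\lambda^2\}-\eta\le\eta A_i(v)\le\inr{G_i,v}^2,
$$
and \eqref{eq:trunc} gives
\begin{equation}\label{eq:fine}
\Big|\frac\eta M\sum_iA_i(v)-\|v\|_\Gamma^2\Big|\le C\eta\qquad\text{whenever }\|v\|_\Gamma\le2.
\end{equation}
Choose independent uniform residues $r_1,\dots,r_M$ modulo $Q$, and keep $H_{i,l}$ only if $l\equiv r_i$. This leaves $MK$ slabs. Among those with first index $i$, the point $v$ misses
$$
A_i'(v)=|\{1\le l\le A_i(v):l\equiv r_i\}|.
$$
The variables $QA_i'(v)-A_i(v)$ are independent, centred and bounded by $Q$. They depend on $v$ only through its position relative to $2MKQ$ fixed hyperplanes, whose arrangement has at most $(CMKQ/d)^d\le e^{Cd\ell}$ faces. By Hoeffding's inequality and the union bound, there are residues for which
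$$
\Big|\sum_i\big(QA_i'(v)-A_i(v)\big)\Big|\le CQ\sqrt{Md\ell}\le CM\qquad\text{for every }v\in\R^d.
$$
Together with \eqref{eq:fine}, this shows that $\Phi(v)=(\eta Q/M)\sum_iA_i'(v)$ is within $C_0\eta$ of $\|v\|_\Gamma^2$ when $\|v\|_\Gamma\le2$, for an absolute constant $C_0$. The set $\{\Phi\le1+C_0\eta\}$ is a zig-zag body with $MK$ slabs. It contains the unit ball of $\|\cdot\|_\Gamma$ and no point of norm $1+2C_0\eta$. As it is star-shaped, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Construct $\cK_0$ as in Theorem \ref{thm:explicit}, with accuracy $\eta/10$, exponent $\min\{q,4\}$ and $n=N$. Enumerate the ellipsoids defined by rational positive definite matrices. Let $\cE$ be the first one for which $\cK_0\subset\cE\subset(1+\eta/5)\cK_0$, or $B_2^d$ if there is none.

Suppose that $\cK_0$ is an $\eta/10$-approximation of $\cB$. Then every ellipsoid between $(1+\eta/10)\cB$ and $(1+\eta/5)\cB$ qualifies, so the search succeeds, and $\cB\subset\cE\subset(1+\eta/5)(1+\eta/10)\cB$. Return the $\eta/10$-approximation of $\cE$ given by Theorem \ref{thm:bundles}.
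\end{proof}

\subsection{Limitations on the number of slabs}

Here we prove Theorem \ref{thm:lower}. A bounded zig-zag body has at least $d$ slabs, so we may assume that $\eta$ is below a small absolute constant. Set $R=7\sqrt{\log(1/\eta)}$. Suppose that for infinitely many $d$ there is an $\eta$-approximation \eqref{eq:zigzag} of $\sqrt dB_2^d$ with
\begin{equation}\label{eq:few}
n\le\eps d\,\eta^{-3/2}R^{-3}.
\end{equation}
We derive a contradiction for a suitable absolute constant $0<\eps<1$.

The constants $c,C$ do not depend on $\eps$ or on the parameter $\kappa$ introduced later. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $\eta,\eps,\kappa$ fixed, and are uniform in the indices of the slabs. In particular, $n=O(d)$.

\subsubsection{Normalization}

We first spread out the normals by a linear map, in the spirit of Forster's radial isotropic position \cite{For}. For a positive semidefinite matrix $S$, write
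$$
S^{1/2}z_j=u_j/t_j,\qquad u_j\in S^{d-1},\quad0<t_j\le\infty,
$$
and set $I=\{j:\eta^{50}\le t_j\le\eta^{-50}\}$.

\begin{Lemma}
There is a matrix $S$ with $0\preceq S\preceq2Id$ and $\tr S=d$ for which
\begin{equation}\label{eq:frame}
\sum_{j\in I}u_j\otimes u_j\preceq\frac\Lambda2Id,\qquad\text{where }\Lambda=4000\,\eps\eta^{-3/2}R^{-1}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\chi(s)=\log\frac{1+\eta^{-100}s}{1+\eta^{100}s}$. For $s\ge0$ we have $0\le\chi(s)\le5R^2$ and $0\le s\chi'(s)\le1$. Moreover, $s\chi'(s)\ge1/5$ on $[\eta^{100},\eta^{-100}]$. Among the matrices with $0\preceq S\preceq2Id$ and $\tr S=d$, take one that minimizes
$$
\frac1{nR^2}\sum_{j=1}^n\chi(s_j)+\frac{40}d\|S-Id\|_{HS}^2,\qquad s_j=\inr{Sz_j,z_j}=t_j^{-2}.
$$
Comparison with $Id$ gives $\|S-Id\|_{HS}^2\le d/8$. Hence the spectral projection $\Pi$ of $S$ for the interval $[1/2,3/2]$ has rank at least $d/2$.

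Fix $x\in S^{d-1}$ and let $b=\inr{Sx,x}/\tr(S\Pi)\le8/d$. The matrix $S'=S^{1/2}(b\Pi-x\otimes x)S^{1/2}$ has trace zero and nuclear norm at most $4$, and $S+rS'$ satisfies the constraints for small $r\ge0$. The derivative of the objective at $r=0$ is therefore nonnegative. Since $\|S-Id\|_{2\to2}\le1$, this yields
$$
\frac1{nR^2}\sum_js_j\chi'(s_j)\inr{u_j,x}^2\le b+\frac{320}d\le\frac{328}d.
$$
Restrict the sum to $I$ and use \eqref{eq:few}.
\end{proof}

Fix this $S$. Put $\|x\|_S=\|S^{1/2}x\|_2/\sqrt d$, and let $F(x)=|\{j:|\inr{u_j,x}|>t_j\}|$ be the number of slabs missed by $S^{1/2}x$. Then
\begin{equation}\label{eq:sep}
F(x)\le k\ \text{ if }\|x\|_S\le1,\qquad F(x)>k\ \text{ if }\|x\|_S>1+\eta.
\end{equation}
Set
$$
P(t)=\Pr(|g|>t),\qquad w(t)=t\varphi(t),\qquad w_j=w(t_j),\qquad D=\sum_{j=1}^nw_j,
$$
with $P(\infty)=w(\infty)=0$. Since $-tP'(t)=2w(t)$, the number $D$ measures how $\E F(G)$ responds to a dilation.

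\begin{Lemma}\label{lem:D}
For large $d$ we have $D\ge\eta^{19}d$.
\end{Lemma}

\begin{proof}
Call $j$ narrow if $t_j<\eta^3$, wide if $t_j>6\sqrt{\log(1/\eta)}$, and medium otherwise. A medium index has $w_j\ge c\eta^{18}$, so it is enough to show that there are more than $d/8$ of them.

Suppose not, and let $T$ be the number of narrow indices. Let $\Pi$ be the projection onto the orthogonal complement of all the medium $u_j$ and of $\min\{T,\lfloor d/8\rfloor\}$ narrow ones. Its kernel has dimension at most $d/4$, so $x=2\Pi G$ satisfies $\E\|x\|_S^2\ge2$. By concentration, $\|x\|_S>1+\eta$ with probability at least $1-e^{-cd}$. By (F5), the probability that $|\inr{u_j,x}|\le t_j$ for all wide $j$ is at least $(1-\eta^{9/2})^n\ge e^{-\eta d}$. The two events intersect, and \eqref{eq:sep} gives
$$
k<T-\min\{T,\lfloor d/8\rfloor\}.
$$
As $k\ge0$, it follows that $T>k+\lfloor d/8\rfloor$.

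On the other hand, \eqref{eq:sep} also gives $T-2\eta^3n\le\E F(G/2)\le k+o(d)$. By \eqref{eq:few}, these bounds are incompatible.
\end{proof}

Consequently, an error of $\eta^{22}$ for each slab, and an error of $o(d)$ in total, are both at most $\eta D$ for large $d$. We use this repeatedly.

Call a random vector $Y$ \emph{admissible} if $\Pr(|\|Y\|_S-1|>\eta)=o(1)$. Let $r_\pm=1\pm3\eta$.

\begin{Lemma}
If $Y$ is admissible, then for large $d$,
\begin{align}
\sum_{i=1}^n\Pr(|\inr{u_i,Y}|>r_-t_i)&\ge\sum_{i=1}^nP(r_-t_i)-C\eta D,\label{eq:test-}\\
\sum_{i=1}^n\Pr(|\inr{u_i,Y}|>r_+t_i)&\le\sum_{i=1}^nP(r_+t_i)+C\eta D.\label{eq:test+}
\end{align}
\end{Lemma}

\begin{proof}
By \eqref{eq:sep}, $\E F(Y/r_+)\le k+o(d)$ and $\E F(Y/r_-)\ge k-o(d)$. The same holds for $G$, which is admissible. For $r\in[r_-,r_+]$ we have $w(rt)\le2w(t)$ if $t\le2R$, and $w(rt)\le\eta^{22}$ otherwise. Hence
$$
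\E F(G/r_-)-\E F(G/r_+)=\sum_i\int_{r_-}^{r_+}2w(rt_i)\frac{dr}r\le C\eta D.
$$
So both gaussian expectations are within $C\eta D$ of $k$, and the two inequalities follow.
\end{proof}

\subsubsection{Long jumps}

For $i,j\in I$ put $\rho_{ij}=\inr{u_i,u_j}$. By \eqref{eq:frame}, $\sum_{j\in I}\rho_{ij}^2\le\Lambda/2$ for every $i$. We need a scale that separates large correlations from small ones. The intervals $(\delta^3,\delta]$ with $\delta=\exp(-3^r)$, $r\in\mathbb N$, are disjoint, and the number of them with $d^{-1/10}\le\delta\le1/\log d$ tends to infinity. We may thus choose $\delta$ in that range so that
$$
\sum_{i\in I}e_i=o(d),\qquad\text{where }e_i=\sum_{j\in I:\ \delta^3<|\rho_{ij}|\le\delta}\rho_{ij}^2.
$$
Call $i\in I$ \emph{regular} if $e_i\le(\sum_je_j/d)^{1/2}$. Then $e_i=o(1)$ for regular $i$, and only $o(d)$ indices in $I$ are not regular.

Call $j\in I$ a \emph{neighbour} of $i$ if $|\rho_{ij}|>\delta$. Each $i$ has at most $\Lambda\delta^{-2}$ neighbours, itself included. Let $k_i$ be the sum of $\rho_{ij}^2$ over the neighbours of $i$.

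\begin{Lemma}\label{lem:jumps}
There is an absolute constant $C_1$ such that, for large $d$, there are $\tau\in[\eta^{22},R]$ and $J\subset I$ with $\sum_{j\in J}w_j\ge cD$ and
$$
\eta^{1/4}\tau\le t_j\le\tau,\qquad k_j\le K:=C_1\eta\Lambda\qquad\text{for every }j\in J.
$$
\end{Lemma}

\begin{proof}
Let $(\xi_j)_{j\in I}$ be independent symmetric variables, independent of $G$, such that $|\xi_j|=\delta^{-2}$ with probability $\delta^4$ and $\xi_j=0$ otherwise. Define
$$
Y=\Lambda^{-1/2}\sum_{j\in I}\xi_ju_j+\Big(Id-\Lambda^{-1}\sum_{j\in I}u_j\otimes u_j\Big)^{1/2}G.
$$
Then $Y=A\zeta$, where $AA^*=Id$ and $\zeta$ has independent symmetric coordinates of variance one and fourth moment at most $\delta^{-4}$. The quadratic form $\inr{A^*SA\zeta,\zeta}$ has mean $d$ and variance at most $C\delta^{-4}\|S\|_{HS}^2=o(d^2)$. So $Y$ is isotropic and admissible.

Let $i$ be regular. The gaussian part of $\inr{u_i,Y}$ has variance at least $1/2$. Integrating it out, $\Pr(|\inr{u_i,Y}|>r_-t_i)$ becomes the expectation of a bounded function of $\Lambda^{-1/2}\sum_j\rho_{ij}\xi_j$ whose first three derivatives are bounded by $C$. The terms of that sum are of three kinds.
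\begin{itemize}
\item Those indexed by neighbours of $i$ all vanish with probability at least $1-\Lambda\delta^2$.
\item Those with $\delta^3<|\rho_{ij}|\le\delta$ have total variance $o(1)$.
\item The remaining ones are each bounded by $\Lambda^{-1/2}\delta$. By Lindeberg's replacement argument, they may be replaced by gaussians of the same variances at a cost $O(\delta)$.
\end{itemize}
Therefore
$$
\Pr(|\inr{u_i,Y}|>r_-t_i)=P\big(r_-t_i(1-k_i/\Lambda)^{-1/2}\big)+o(1).
$$
For $i\notin I$ the same probability is at most $P(r_-t_i)+\eta^{22}$. This is trivial if $t_i<\eta^{50}$, and follows from Chebyshev's inequality if $t_i>\eta^{-50}$. Thus \eqref{eq:test-} gives
$$
\sum_{i\in I}\Big[P(r_-t_i)-P\big(r_-t_i(1-k_i/\Lambda)^{-1/2}\big)\Big]\le C\eta D.
$$
All the terms are nonnegative. If $t_i\le R$ and $k_i>C_1\eta\Lambda$, the $i$-th term is at least
$$
\int_{r_-}^{r_-(1+C_1\eta/2)}2w(rt_i)\frac{dr}r\ge\frac{C_1\eta w_i}4,
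$$
provided that $\eta$ is small in terms of $C_1$. For a large absolute $C_1$, the sum of $w_i$ over these indices is therefore at most $D/4$. Indices with $t_i\notin[\eta^{22},R]$ have $w_i\le\eta^{22}$ and contribute at most $\eta D$. The rest contribute at least $D/2$. Finally, $[\eta^{22},R]$ is covered by at most $90$ intervals $[\eta^{1/4}\tau,\tau]$ with $\tau\in[\eta^{22},R]$, and we choose the one that carries the most weight.
\end{proof}

\subsubsection{Pushing a point across nearby faces}

Fix $J$ and $\tau$ as in Lemma \ref{lem:jumps}. Let $\kappa\ge1$ be a constant to be chosen later, and assume that $\kappa^2\eps$ is below a small absolute constant. Set
$$
\omega=\sqrt\eta/R,\qquad\sigma=\tau\omega,\qquad a=\kappa\eta\tau.
$$
The definitions of $\Lambda$ and $K$ give
\begin{equation}\label{eq:params}
\frac{\eta^2\Lambda}\omega+\frac{\eta K}\omega+R^2\omega K\le C\eps.
\end{equation}
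Also, $\eta^{23}\le\sigma\le\sqrt\eta$, and for $j\in J$,
\begin{equation}\label{eq:sigma}
3\eta t_j\le\sigma\le\min\{t_j/10,\,1/t_j\}.
\end{equation}

Fix a smooth even function $\beta:\R\to[0,1]$, supported in $[-1,1]$, with $\beta(0)=1$. For $j\in J$ let
$$
b_j(s)=\beta\Big(\frac{s-t_j}\sigma\Big)-\beta\Big(\frac{s+t_j}\sigma\Big),\qquad\mu_j=\E gb_j(g).
$$
By \eqref{eq:sigma}, $\varphi\sim\varphi(t_j)$ on the support of $b_j$. Hence $\mu_j\sim\sigma w_j$ and $\E b_j(g)^2\sim\sigma\varphi(t_j)\ge\omega w_j$.

Write $g_i=\inr{u_i,G}$. Several slabs may nearly coincide, and we compensate for this by weights. For $i,j\in J$, let $Q_{ij}=|\E b_i(g_i)b_j(g_j)|$ if $|\rho_{ij}|>1/9$, and $Q_{ij}=0$ otherwise. Define $h_j>0$ by
\begin{equation}\label{eq:h}
h_j\sum_{i\in J}Q_{ij}=\omega w_j.
$$
Since $Q_{jj}\ge c\omega w_j$, we have $h_j\le C$. Finally, put
$$
\psi_j(s)=h_j(b_j(s)-\mu_js),\qquad y=\sum_{j\in J}\psi_j(g_j)u_j,\qquad Y=G+ay+\sigma G',
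$$
where $G'$ is an independent copy of $G$. Note that
\begin{equation}\label{eq:orth}
\E\psi_j(g)=\E g\psi_j(g)=\E\psi_j'(g)=0,\qquad\|\psi_j'\|_\infty+\|\psi_j''\|_\infty=O(1).
\end{equation}
We will show that $Y$ is admissible but violates \eqref{eq:test+}.

If $f,b$ are odd and $g,g'$ are jointly gaussian standard variables with correlation $\rho\in(-1,1)$, the formula for their joint density gives
$$
\E f(g)b(g')=\iint f(s)b(t)M_\rho(s,t)\varphi(s)\varphi(t)\,ds\,dt,
$$
where
$$
M_\rho(s,t)=\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big)\sinh\frac{\rho st}{1-\rho^2}.
$$
In particular,
\begin{equation}\label{eq:pos}
\rho\,\E f(g)b(g')\ge0\quad\text{if $f$ and $b$ are odd and nonnegative on }(0,\infty),
\end{equation}
and this clearly holds for $\rho=\pm1$ as well.

\begin{Lemma}\label{lem:var}
For large $d$ and all real $(\alpha_j)_{j\in J}$,
$$
\E\Big(\sum_{j\in J}\alpha_j\psi_j(g_j)\Big)^2\le C\omega\sum_{j\in J}\alpha_j^2w_j.
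$$
\end{Lemma}

\begin{proof}
We have $\E\psi_i(g_i)\psi_j(g_j)=h_ih_j(\E b_i(g_i)b_j(g_j)-\rho_{ij}\mu_i\mu_j)$, and we claim that
\begin{equation}\label{eq:cov}
|\E b_i(g_i)b_j(g_j)-\rho_{ij}\mu_i\mu_j|\le Q_{ij}+C\sigma^2|\rho_{ij}|^3\sqrt{w_iw_j}.
\end{equation}
If $|\rho_{ij}|>1/9$, this follows from $\mu_j\le C\sigma w_j$ and $w_j\le1$.

For the other case, note that $\rho\mapsto M_\rho(s,t)$ is odd and analytic in the complex unit disc, with linear term $\rho st$. Using $|\sinh z|\le|z|e^{|z|}$, its modulus for $|\rho|\le1/9$ is at most $C|st|e^{(s^2+t^2)/16}$. By the maximum principle,
$$
|M_\rho(s,t)-\rho st|\le C|\rho|^3|st|e^{(s^2+t^2)/16}\qquad\text{for }|\rho|\le1/9.
$$
Since $\int|sb_j(s)|e^{s^2/16}\varphi(s)\,ds\le C\sigma w_je^{t_j^2/16}\le C\sigma\sqrt{w_j}$, the claim follows.

A symmetric matrix with nonnegative entries satisfies $\sum_{i,j}A_{ij}|x_ix_j|\le\sum_jx_j^2\sum_iA_{ij}$. By \eqref{eq:h}, the first term in \eqref{eq:cov} therefore contributes at most $\omega\sum_j\alpha_j^2h_jw_j$. For large $d$ we have $\sum_{i\in J}|\rho_{ij}|^3\le k_j+\delta\Lambda\le2K$, so the second contributes at most $C\sigma^2K\sum_j\alpha_j^2w_j$. By \eqref{eq:params}, $\sigma^2K\le R^2\omega^2K\le C\omega$.
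\end{proof}

\begin{Lemma}\label{lem:marg}
The vector $Y$ is admissible. Moreover, for $i\in I$ there are $\sigma_i\in[\sigma,\sqrt2\sigma]$ such that, for regular $i$,
$$
\Pr(|\inr{u_i,Y}|>r_+t_i)=\E f_i(g_i+aU_i)+o(1),
$$
where
$$
f_i(s)=\Pr(|s+\sigma_ig|>r_+t_i),\qquad U_i=\sum_{j\in J:\ |\rho_{ij}|>\delta}\rho_{ij}\psi_j(g_j).
$$
\end{Lemma}

\begin{proof}
Lemma \ref{lem:var}, applied to each coordinate, gives $\E\|y\|_2^2\le C\omega n$. By \eqref{eq:few},
$$
a^2\E\|y\|_S^2\le C\kappa^2\eps\eta\le\eta/2.
$$
By \eqref{eq:orth}, $y$ and $G$ are uncorrelated, so $1\le\E\|Y\|_S^2\le1+3\eta/2$. By \eqref{eq:frame} and \eqref{eq:orth}, $Y$ is an $O(1)$-Lipschitz function of $(G,G')$. Thus $\operatorname{Var}\|Y\|_S=O(1/d)$, and $Y$ is admissible.

Write $\inr{u_i,y}=U_i+V_i+W_i$, where $V_i$ collects the terms with $\delta^3<|\rho_{ij}|\le\delta$ and $W_i$ those with $|\rho_{ij}|\le\delta^3$. By Lemma \ref{lem:var} and \eqref{eq:params},
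$$
\E V_i^2\le Ce_i,\qquad a^2\E W_i^2\le Ca^2\omega\Lambda=C\kappa^2\sigma^2\frac{\eta^2\Lambda}\omega\le\sigma^2.
$$
Set $\sigma_i^2=\sigma^2+a^2\E W_i^2$.

Regard $W_i$ as a function of $G$. By \eqref{eq:frame} and \eqref{eq:orth},
$$
\E W_i=0,\qquad\E\nabla W_i=0,\qquad\|\nabla W_i\|_2=O(1),\qquad\|\nabla^2W_i\|_{2\to2}=O(\delta^3).
$$
This has two consequences. First, $W_i$ is within $o(1)$ of $N(0,\E W_i^2)$ in the bounded Lipschitz distance. This is trivial if $\E W_i^2\le\delta$, and follows from (F6) otherwise.

Second, $W_i$ is almost independent of $(g_i,U_i)$. Let $\Pi_i$ be the projection onto the span of the vectors $u_j$ indexed by the neighbours of $i$; its rank is $O(\delta^{-2})$. The pair $(g_i,U_i)$ is a function of $\Pi_iG$, and so it is independent of $\widetilde W_i=\E(W_i\,|\,G-\Pi_iG)$. Apply the Poincar\'e inequality, first conditionally and then to each coordinate of $\Pi_i\nabla W_i$:
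$$
\E(W_i-\widetilde W_i)^2\le\E\|\Pi_i\nabla W_i\|_2^2\le\operatorname{rank}(\Pi_i)\,\E\|\nabla^2W_i\|_{2\to2}^2=O(\delta^4).
$$

The probability in question is $\E\phi(g_i+aU_i+aV_i+aW_i)$, where $\phi(s)=\Pr(|s+\sigma g|>r_+t_i)$ is bounded and $O(1)$-Lipschitz. For regular $i$ we may, at a cost $o(1)$, delete $V_i$, replace $W_i$ by $\widetilde W_i$, and then replace $\widetilde W_i$ by an independent $N(0,\E W_i^2)$ variable. The result is $\E f_i(g_i+aU_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $i\notin I$ we have $\Pr(|\inr{u_i,Y}|>r_+t_i)\ge P(r_+t_i)-\eta^{22}$. This is trivial if $t_i>\eta^{-50}$. If $t_i<\eta^{50}$, it holds because $\inr{u_i,Y}$ has density at most $1/\sigma\le\eta^{-23}$. So \eqref{eq:test+} and Lemma \ref{lem:marg} give
$$
\sum_{i\in I}\big[\E f_i(g_i+aU_i)-P(r_+t_i)\big]\le C\eta D.
$$
Now $\E f_i(g_i)=P(r_+t_i/\sqrt{1+\sigma_i^2})\ge P(r_+t_i)$ and $|f_i''|\le C/\sigma^2$. By Taylor's formula,
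\begin{equation}\label{eq:taylor}
a\sum_{i\in I}\E f_i'(g_i)U_i\le C\eta D+\frac{Ca^2}{\sigma^2}\sum_{i\in I}\E U_i^2.
\end{equation}
By Lemma \ref{lem:var}, $\sum_{i\in I}\E U_i^2\le C\omega\sum_{j\in J}w_jk_j\le C\omega KD$. In view of \eqref{eq:params}, the right-hand side of \eqref{eq:taylor} is at most $C(1+\kappa^2\eps)\eta D$.

The left-hand side equals $a(\Sigma_1-\Sigma_2)$, where
$$
\Sigma_1=\sum h_j\rho_{ij}\E f_i'(g_i)b_j(g_j),\qquad\Sigma_2=\sum h_j\mu_j\rho_{ij}^2\,\E gf_i'(g),
$$
and both sums run over $i\in I$ and $j\in J$ with $|\rho_{ij}|>\delta$. Since $|\E gf_i'(g)|\le\|w\|_\infty\int|f_i'|\le1$,
$$
a\Sigma_2\le Ca\sigma KD=C\kappa\eta\,\tau^2\omega K\,D\le C\kappa\eps\eta D.
$$

To bound $\Sigma_1$ from below, observe that
$$
f_i'(s)=\frac1{\sigma_i}\Big[\varphi\Big(\frac{s-r_+t_i}{\sigma_i}\Big)-\varphi\Big(\frac{s+r_+t_i}{\sigma_i}\Big)\Big]
$$
is odd and nonnegative on $(0,\infty)$. By \eqref{eq:pos}, every term of $\Sigma_1$ is nonnegative. If $i\in J$ and $|s-t_i|\le\sigma$, then \eqref{eq:sigma} shows that the bracket is at least $\varphi(2)-\varphi(10)$. Hence $f_i'-cb_i/\sigma$ is also odd and nonnegative on $(0,\infty)$. Applying \eqref{eq:pos} to this function and to $b_i$, we find that for $i,j\in J$,
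$$
\rho_{ij}\E f_i'(g_i)b_j(g_j)\ge\frac c\sigma\,\rho_{ij}\E b_i(g_i)b_j(g_j)\ge\frac c{9\sigma}Q_{ij}.
$$
For large $d$ we have $\delta<1/9$, so all pairs with $Q_{ij}\ne0$ appear in $\Sigma_1$. By \eqref{eq:h} and Lemma \ref{lem:jumps},
$$
a\Sigma_1\ge\frac{ca\omega}\sigma\sum_{j\in J}w_j\ge c\kappa\eta D.
$$

Dividing \eqref{eq:taylor} by $\eta D$ now gives $c\kappa\le C(1+\kappa\eps+\kappa^2\eps)\le3C$. This is false if $\kappa$ is a large absolute constant and $\eps$ is a small enough multiple of $\kappa^{-2}$. For that $\eps$, inequality \eqref{eq:few} can hold in only finitely many dimensions. The case of a general ellipsoid follows by linear invariance.
\end{proof}

\subsection{Limitations on the sample size}

We end with a routine testing argument, which shows that the exponent $\gamma$ is the correct one.

\begin{Proposition}\label{prop:sample}
For every $q>2$ there are $L(q)$ and $c(q)>0$ with the following property. Let $d\ge C$ and $0<\eta<1/10$. Suppose that a procedure based on $N$ sample points returns an $\eta$-approximation of $\cB$ with probability at least $1/2$ whenever \eqref{eq:equiv} holds with $L=L(q)$. Then $N\ge c(q)d\eta^{-\gamma}$.
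\end{Proposition}

\begin{proof}
Take $V\subset S^{d-1}$ with $|V|\ge e^{cd}$ and $|\inr{v,v'}|\le1/2$ for distinct $v,v'\in V$. Let $0<p,\theta\le1$ satisfy $\theta p^{1-2/q}=10\eta$, and set
$$
\nu_v=(1-p)N(0,Id)+pN\big(0,p^{-2/q}(Id+\theta v\otimes v)\big).
$$
The covariance of $\nu_v$ is $sId+10\eta\,v\otimes v$, where $s=1-p+p^{1-2/q}\in[1,2]$. Its $q$-th absolute moment in any unit direction is at most $(1+2^{q/2})\E|g|^q$, so \eqref{eq:equiv} holds with a constant $L(q)$.

If one set were an $\eta$-approximation for both $\nu_v$ and $\nu_{v'}$, comparing variances in the direction $v$ would give $s+10\eta\le(1+\eta)^2(s+5\eta/2)$, which is false. The procedure therefore identifies $v$ with probability at least $1/2$. By convexity, the relative entropy of $\nu_v$ with respect to $\nu_{v'}$ is at most $p\theta^2/2$, and Fano's inequality gives $Np\theta^2\ge cd$. It remains to take $(p,\theta)=(1,10\eta)$ and $(p,\theta)=((10\eta)^{q/(q-2)},1)$.
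\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

\bibitem{AFM} S.~Artstein-Avidan, O.~Friedland and V.~Milman. Geometric applications of Chernoff-type estimates and a zigzag approximation for balls. {\em Proc. Amer. Math. Soc.}, 134:1735--1742, 2006.

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\em Probab. Theory Related Fields}, 143:1--40, 2009.

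\bibitem{CB} G.~H.~L.~Cheang and A.~R.~Barron. A better approximation for balls. {\em J. Approx. Theory}, 104:183--203, 2000.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, 2001.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{Jac} L.~Jacques. A quantized Johnson--Lindenstrauss lemma: the finding of Buffon's needle. {\em IEEE Trans. Inform. Theory}, 61:5012--5027, 2015.

\bibitem{Jan} S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Men} S.~Mendelson. Approximating the covariance ellipsoid. arXiv preprint, April 2018.

\bibitem{MenLp} S.~Mendelson. Approximating $L_p$ unit balls via random sampling. arXiv:2008.08380.

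\bibitem{Min} S.~Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523.

\bibitem{ORe} R.~I.~Oliveira and L.~Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

\bibitem{OR} R.~I.~Oliveira and Z.~F.~Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.

\bibitem{Sid} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. {\em J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\end{thebibliography}

\end{document}
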